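# Asymptotics of Inverse Problems with Deep Generative Priors in High Dimensions: A Parisi formula for the global minimum

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to solve an inverse problem with a generative prior is to search for the latent code that best fits the measurements. For deep generators with random weights, the error of this estimator has been bounded up to constants, and exact asymptotics are known for Bayes-optimal inference and for message passing. The global minimum itself has lacked an exact description, because every nonlinear layer makes the problem non-convex. We give one for Gaussian networks of any fixed depth, with proportional widths and arbitrary Lipschitz activations, ReLU included. We prove that the set of (loss, error) pairs attained by latent codes converges to a deterministic set, described by a Parisi-type formula built from one-neuron integrals. This determines the limit of the global minimum and all limiting reconstruction errors of near-minimizers. No expansivity, small noise, replica symmetry or stability condition is assumed. The proof matches a layerwise Gaussian comparison bound with a cavity bound.

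## 1 Introduction

Generative networks have become a common replacement for sparsity in compressed sensing and related problems [Bora et al., 2017]. We study them with random weights. A latent code $z_0\in\mathbb R^{n_0}$ has the trajectory
$$z_\ell=W_\ell\,\phi_\ell(z_{\ell-1})\in\mathbb R^{n_\ell},\qquad \ell=1,\dots,L, \tag{1}$$
where $\phi_\ell$ acts coordinatewise. The generator is $G(z_0)=\phi_L(z_{L-1})$, and $W_L$ is the measurement matrix. Given a noisy version $y$ of $W_LG(z_0^*)$, one minimizes
$$\mathcal A_N(z_0)=\frac1N\Big[\,|y-W_LG(z_0)|^2+\kappa|z_0|^2\Big], \tag{2}$$
where all widths are proportional to $N$. We ask for the limit of the minimum, and for the error of the minimizers.

Multi-layer message passing has an exact state evolution, and its fixed points are critical points of objectives such as (2) [Manoel et al., 2017; Pandit et al., 2020]. This does not identify the global minimum. Gaussian comparison gives a bound without convexity, but the bound is not expected to be tight in general [Maleki et al., 2026]. Depth adds a specific obstacle. The scalar step of message passing projects a planar Gaussian variable onto the graph of the activation, and the projection onto a closed non-convex set is never continuous. To our knowledge, even the existence of a limit for the minimum of (2) was open for generators with nonlinear hidden layers.

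We determine the limit for all depths, activations and noise levels. The approach is to fix the empirical law of the neurons in each layer and ask whether some trajectory has these laws. A comparison argument bounds the corresponding free energy from one side by an inf-sup formula. A cavity argument bounds it from the other side by the same functional, evaluated at a point that is stationary in the inner variable. Once the empirical laws are fixed, the functional is concave in that variable, so the two bounds agree.

### 1.1 Further related works

**Generative priors —** Bora et al. [2017] bound the error of the global minimizer up to constants. Hand and Voroninski [2018] and Daskalakis et al. [2020] prove that the landscape is favorable for sufficiently expansive random ReLU networks. The Bayes-optimal free energy of multi-layer models is computed by Gabrié et al. [2018] and Chen and Xia [2021]. Those proofs use identities of the true posterior that do not hold for (2).

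**Non-convex risks —** Convex single-layer problems are solved by the convex Gaussian min-max theorem [Thrampoulidis et al., 2018]. Montanari and Saeed [2026] treat non-convex single-layer risks whose landscape trivializes. Montanari and Zhou [2024] study which empirical laws a projection of Gaussian data can attain, and conjecture a Parisi formula for them. We adopt that viewpoint for deep networks.

**Spin glass theory —** Our overall scheme is due to Chen, Issa and Mourrat [2025], who solved non-convex multi-species models with centered Ising spins. They combine the one-sided bound of Mourrat [2021], the critical-point representation of Chen and Mourrat [2025], and a convexity property of the one-spin functional. Those results concern Gaussian Hamiltonians. Ours is quadratic in the disorder, and each neuron receives two fields, so we prove all three steps here. We also use Mourrat's contact-point argument, the scheme of Aizenman et al. [2003], and the treatment of constrained empirical laws in Panchenko [2018].

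**Notation:** We write $|\cdot|$ for the Euclidean norm, $\mu(f)$ for $\int f\,d\mu$, and $\mathsf W_2$ for the Wasserstein distance. Brackets $\langle\cdot\rangle$ denote Gibbs averages, and primes denote a second independent sample. Constants $C,c$ may change from line to line.

## 2 Statement of Main Result

**Assumption 2.1 (High-dimensional limit).** The depth $L$ and the positive integers $\alpha_0,\dots,\alpha_L$ are fixed, $n_\ell=\alpha_\ell N$, and $N\to\infty$. All entries of $W_1,\dots,W_L$ are independent $\mathcal N(0,1/N)$ variables. Each $\phi_\ell$ is Lipschitz.

This allows all rational width ratios. Other variances can be absorbed in the $\phi_\ell$.

**Assumption 2.2 (Signal and observations).** The code $z_0^*$ is independent of the matrices and has trajectory $(z^*_\ell)$. Neuron $i$ of layer $\ell$ carries a *label* $s_{\ell,i}=(z^*_{\ell,i},y_{\ell,i})\in\mathbb R^2$. Given the true trajectory, $y$ is independent of the matrices. The empirical law of the labels in layer $\ell$ converges in probability, in $\mathsf W_2$, to a deterministic law $\pi_\ell$, and $\pi_{\ell-1}(\phi_\ell(z^*)^2)>0$.

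The convergence holds, for example, when the code and an additive noise have i.i.d. entries of finite variance. In unobserved layers one takes $y=0$.

**Assumption 2.3 (Observables).** The functions $c_\ell:\mathbb R^3\to\mathbb R^r$ satisfy $|c_\ell(v)-c_\ell(w)|\le C(1+|v|+|w|)|v-w|$.

Fix $\rho>0$. The object of interest is the random set
$$\mathcal K_N=\Big\{\frac1N\sum_{\ell=0}^L\sum_{i=1}^{n_\ell}c_\ell(s_{\ell,i},z_{\ell,i})\ :\ (z_\ell)\text{ satisfies (1)},\ |z_0|^2\le\rho n_0\Big\}\subset\mathbb R^r .$$

**Profiles.** A *profile* $\mu=(\mu_0,\dots,\mu_L)$ is a tuple of finitely supported laws of $(s,z)=(z^*,y,z)$, with rational weights and $\mu_{\ell-1}(\phi_\ell(z^*)^2)>0$. For $\beta>0$ and $1\le\ell\le L$, set
$$m_\ell=\frac{\mu_{\ell-1}(\phi_\ell(z)\phi_\ell(z^*))}{\mu_{\ell-1}(\phi_\ell(z^*)^2)},\qquad a_\ell=\sqrt\beta\,(z-m_\ell z^*),\qquad b_\ell=\sqrt\beta\,\big(\phi_\ell(z)-m_\ell\phi_\ell(z^*)\big).$$
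The function $a_\ell$ is evaluated in layer $\ell$, and $b_\ell$ in layer $\ell-1$. Put $d_\ell=\alpha_{\ell-1}\mu_{\ell-1}(b_\ell^2)$ and $a_0=b_{L+1}=0$.

**Paths.** A *path* is a bounded nondecreasing map $[0,1)\to[0,\infty)$. With $\zeta_j=j/(k+1)$, a *$k$-step path* $p$ takes values $0=p^0\le\dots\le p^k$ on the intervals $[\zeta_j,\zeta_{j+1})$. Its *field* is $\sum_{j=1}^k\sqrt{p^j-p^{j-1}}\,\xi_j$, where the $\xi_j$ are independent standard Gaussians. For a function $X$ of independent fields, define
$$X_k=X,\qquad X_{j-1}=\zeta_j^{-1}\log\mathbb E_j\,e^{\zeta_jX_j},\qquad \mathcal R[X]=X_0, \tag{3}$$
where $\mathbb E_j$ integrates the variables of level $j$.

Let $p=(p_1,\dots,p_L)$ and $q=(q_1,\dots,q_L)$ be $k$-step paths with $p_\ell^k=d_\ell$. Let $h_\ell,g_\ell$ be their fields, and set $h_0=0$. Define
$$\psi_\ell=\inf_\lambda\Big\{\sum_s\mu_\ell(s)\,\mathcal R\Big[\log\!\!\sum_{z:\,\mu_\ell(s,z)>0}\!\!e^{-\frac12(a_\ell-h_\ell)^2+b_{\ell+1}g_{\ell+1}-\frac12q_{\ell+1}^kb_{\ell+1}^2+\lambda(s,z)}\Big]-\mu_\ell(\lambda)\Big\}, \tag{4}$$
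where $\lambda$ ranges over real functions on the support of $\mu_\ell$, and
$$\mathcal P(p,q)=\sum_{\ell=0}^L\alpha_\ell\psi_\ell+\frac12\int_0^1p\cdot q .$$
By Lemma 5.2, $\mathcal P$ extends by $L^1$ continuity to all paths with $p_\ell\le d_\ell$. Optimizing over such paths, set
$$\mathcal F_\beta(\mu)=\inf_p\sup_q\mathcal P(p,q),\qquad \mathcal D(\mu)=-\lim_{\beta\to\infty}\beta^{-1}\mathcal F_\beta(\mu). \tag{5}$$
We will see that $\mathcal D(\mu)$ is the least squared violation of (1) among configurations with empirical laws $\mu$.

Let $\mathcal M_\varepsilon$ be the set of profiles such that $\mu_0(z^2)\le\rho$, $\mathcal D(\mu)\le\varepsilon^2$, and the label marginal of each $\mu_\ell$ is within $\varepsilon$ of $\pi_\ell$ in $\mathsf W_2$.

**Theorem 2.1.** *Under Assumptions 2.1–2.3, the limit in (5) exists, and $\mathcal K_N$ converges in probability, in Hausdorff distance, to the nonempty compact set*
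$$\mathcal K=\bigcap_{\varepsilon>0}\mathcal K^\varepsilon,\qquad \mathcal K^\varepsilon=\operatorname{closure}\Big\{\sum_{\ell}\alpha_\ell\,\mu_\ell(c_\ell):\mu\in\mathcal M_\varepsilon\Big\}.$$

## 3 Applications of the Main Result

### 3.1 Compressed Sensing with a Generative Prior

Take two observables: the objective (2), with $\kappa>0$, and the error $\mathrm{Err}_N=|G(z_0)-G(z_0^*)|^2/N$. Comparison with $z_0=0$ shows that, for large $\rho$, all near-minimizers lie in the ball with probability tending to one. Let
$$\mathcal A^\star=\min\{x:(x,e)\in\mathcal K\},\qquad \mathcal E^\star=\{e:(\mathcal A^\star,e)\in\mathcal K\}.$$

**Corollary 3.1.** *In probability, $\min\mathcal A_N\to\mathcal A^\star$. For any codes $\hat z_0$ with $\mathcal A_N(\hat z_0)-\min\mathcal A_N\to0$ in probability, the distance from $\mathrm{Err}_N(\hat z_0)$ to $\mathcal E^\star$ tends to zero in probability. Every point of $\mathcal E^\star$ is the limiting error of some such sequence.*

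This follows directly from Hausdorff convergence and compactness. If $\mathcal E^\star$ is a single point, it is the limiting error of every global minimizer. The same statement holds for other losses satisfying Assumption 2.3, including phase retrieval losses, and with penalties on the hidden layers.

### 3.2 Stability of Recovery

Take the observables $|W_LG(z_0)-W_LG(z_0^*)|^2/N$ and $\mathrm{Err}_N$, and assume $\pi_0((z^*)^2)<\rho$. The largest error among codes in the ball that fit the clean measurements to accuracy $\eta$ converges to
$$\omega(\eta)=\max\{e:(x,e)\in\mathcal K,\ x\le\eta\}$$
at every continuity point $\eta>0$ of this monotone function. Thus $\omega$ is the exact modulus of stability, and recovery is stable precisely when $\omega(0)=0$.

These results describe the optimum. They do not provide an efficient algorithm, and they do not decide how many steps the optimal paths in (5) have.

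## 4 Outline of Proof

Fix $\mu$ and $\beta$. Call $N$ *admissible* if every $n_\ell\mu_\ell$ has integer masses. Fix labels with the prescribed marginals, and let $\Sigma_N$ be the set of configurations $\sigma=(z_{\ell,i})$ whose empirical laws, jointly with the labels, are $\mu$. The $a_\ell$ and $b_\ell$ become vectors whose norms are constant on $\Sigma_N$, with $|b_\ell|^2=Nd_\ell$. We call $N^{-1}\sum_\ell(|a_\ell|^2+|b_\ell|^2)$ the *size* of $(\mu,\beta)$. Define
$$F_N=\frac1N\,\mathbb E\log\sum_{\sigma\in\Sigma_N}\exp\Big(-\frac12\sum_\ell|a_\ell-W_\ell b_\ell|^2\Big).$$
Its decoupled counterpart, in which the coordinates of $h_\ell$ and $g_\ell$ are independent fields, is
$$\Psi_N(p,q)=\frac1N\,\mathcal R\Big[\log\sum_{\sigma\in\Sigma_N}\exp\sum_\ell\Big(-\frac12|a_\ell-h_\ell|^2+b_\ell\cdot g_\ell-\frac N2d_\ell q_\ell^k\Big)\Big].$$
We set $\mathcal P_N=\Psi_N+\frac12\int p\cdot q$.

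The first step is the comparison bound, which rules out profiles.

**Proposition 4.1.** *For each $B$, we have $F_N\le\mathcal F_\beta(\mu)+o(1)$, uniformly over all $(\mu,\beta)$ of size at most $B$ for which $N$ is admissible.*

The second step, proved in Appendix A, is the reason for fixing the empirical laws.

**Lemma 4.2 (Concavity).** *For every admissible $M$ and every $p$, the map $q\mapsto\Psi_M(p,q)$ is concave.*

The third step is the cavity bound, which produces configurations.

**Proposition 4.3.** *For every admissible $M$, $\ \liminf_{K\to\infty}F_{KM}\ge\inf_p\sup_q\mathcal P_M(p,q)$.*

Together these give $F_N\to\mathcal F_\beta(\mu)$. Conditioning on the true trajectory and letting $\beta\to\infty$ then proves Theorem 2.1.

## 5 Preliminaries

### 5.1 Cascades

Let $(v_\gamma)_{\gamma\in\mathbb N^k}$ be the Poisson–Dirichlet cascade with parameters $\zeta_1,\dots,\zeta_k$. Let $J$ be the depth of the last common ancestor of two leaves. Attach independent Gaussian marks to the non-root vertices. The field of a step path $p$ then becomes a process indexed by the leaves, with covariance $p^J$. We use two standard facts [Panchenko, 2013a, Section 2.3; Talagrand, 2011, Chapter 14].

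**(C1)** If $X(\gamma)$ is a function of the marks on the branch $\gamma$, then $\log\sum_\gamma v_\gamma e^{X(\gamma)}$ has mean $\mathcal R[X]$ and variance at most a constant $C_k$.

**(C2)** Consider Gibbs weights $v_\gamma e^{H(\sigma,\gamma)}$ and a vector $V(\sigma,\gamma)$, both depending on $\gamma$ through its marks, and possibly on further independent disorder. Under $\mathbb E\langle\cdot\rangle$, the variable $J$ is uniform on $\{0,\dots,k\}$. Moreover, $\mathbb E\langle V\cdot V'\mid J=j\rangle$ is the second moment of the conditional mean of $V$, under the one-sample law, given the further disorder and the marks up to depth $j$. In particular, it is nondecreasing in $j$ and lies in $[0,\mathbb E\langle|V|^2\rangle]$.

**Lemma 5.1.** *Consider a Hamiltonian $-\frac12|u|^2+H$, where $u=a-h$ and $|a|\le A$. Suppose that $h$ is independent of everything else and has $n$ i.i.d. centered Gaussian coordinates, with covariance kernel $\Gamma$ and constant variance $d$. Then*
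$$(\mathbb E\langle|h|^4\rangle)^{1/4}\le\sqrt{d(n+2)}+2dA .$$
*If $\Gamma$ varies with its diagonal fixed, the derivative of $\mathbb E\log Z$ is $-\frac12\mathbb E\langle\dot\Gamma\,u\cdot u'\rangle$.*

**Proof.** The second claim is the Gaussian interpolation formula. For the first, integration by parts gives
$$\mathbb E\langle|h|^4\rangle=d(n+2)\,\mathbb E\langle|h|^2\rangle+\mathbb E\big\langle|h|^2\,h\cdot(d\,u-\Gamma u')\big\rangle .$$
Since $|\Gamma|\le d$, Hölder's inequality gives $\mathbb E\langle|h|^2h\cdot(\Gamma h'-dh)\rangle\le0$. Hence $w=(\mathbb E\langle|h|^4\rangle)^{1/4}$ satisfies $w^4\le d(n+2)w^2+2dAw^3$. ∎

In each system below, $u_\ell$ is the residual in the $\ell$-th square, and the overlaps are
$$P_\ell=b_\ell\cdot b_\ell'/N,\qquad Q_\ell=u_\ell\cdot u_\ell'/N.$$
When a cascade is present, $\bar P_\ell$ and $\bar Q_\ell$ denote their conditional means given $J$, viewed as step functions on $[0,1)$. By (C2) and Lemma 5.1, these are nonnegative, nondecreasing, and bounded in terms of the size alone.

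**Lemma 5.2.** *The function $\Psi_N$ is Lipschitz in $L^1$, with a constant depending only on the size. Moreover, $\mathcal P_N\le\mathcal P$ and $\mathcal P_N\to\mathcal P$ pointwise along admissible $N$.*

**Proof.** Refining the grid adds levels of zero variance and does not change $\Psi_N$. Along a segment of step paths, interpolation gives
$$\dot\Psi_N=-\frac12\int_0^1(\bar Q\cdot\dot p+\bar P\cdot\dot q). \tag{6}$$
This proves the first claim, so it suffices to prove the others for step paths.

Call the neurons of one layer that share a label a *class*. Since $\mathcal R$ is additive over independent summands, $N\Psi_N$ is a sum over classes. Consider a class of $n$ neurons. Let $n\theta_n(\nu)$ be its contribution when its empirical law is $\nu$, and let $\Lambda(\lambda)$ be the corresponding term $\mathcal R[\cdots]$ in (4). Then
$$\max_\nu\{\theta_n(\nu)+\nu(\lambda)\}\le\Lambda(\lambda)\le\max_\nu\{\theta_n(\nu)+\nu(\lambda)\}+O(n^{-1}\log n). \tag{7}$$
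The left inequality is monotonicity of $\mathcal R$. For the right one, subadditivity of $x\mapsto x^{\zeta_j/\zeta_{j+1}}$ in (3) shows that $\mathcal R[\log\sum_\nu e^{X^\nu}]$ exceeds $\max_\nu\mathcal R[X^\nu]$ by at most $\zeta_1^{-1}$ times the logarithm of the number of terms.

Concatenating configurations shows that $n\theta_n(\nu)$ is superadditive in the vector $n\nu$. Thus $\theta_n\to\theta=\sup_n\theta_n$, and $\theta$ is bounded and concave on rational laws. It therefore has a supergradient $-\lambda$ at the fully supported law $\nu_0=\mu_\ell(\cdot\mid s)$. For this $\lambda$, (7) gives $\Lambda(\lambda)-\nu_0(\lambda)=\theta(\nu_0)$. For every $\lambda$, it gives $\Lambda(\lambda)-\nu_0(\lambda)\ge\theta(\nu_0)$. ∎

### 5.2 Synchronization of Overlaps

An array $R=(R_{ll'})_{l,l'\ge1}$ of vectors satisfies the *Ghirlanda–Guerra identities* if
$$n\,\mathbb E[f\varphi(R_{1,n+1})]=\mathbb Ef\;\mathbb E\varphi(R_{12})+\sum_{l=2}^n\mathbb E[f\varphi(R_{1l})] \tag{8}$$
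for all $n$, all bounded measurable $\varphi$, and all bounded measurable functions $f$ of $(R_{ll'})_{l,l'\le n}$.

**Theorem 5.3** (Panchenko [2013a, Chapter 2; 2013b; 2015]). *Suppose that $R$ is invariant in law under permutations of the samples and satisfies (8), and that each coordinate array is positive semidefinite with deterministic constant diagonal. Then $R_{12}$ has the law of $\varpi(U)$, where $U$ is uniform and each coordinate of $\varpi$ is a path. Moreover, let $\varpi^{(k)}\to\varpi$ in $L^1$ be $k$-step paths with final value $R_{11}$. Then $R$ is the limit in law of the arrays obtained by evaluating $\varpi^{(k)}$ at the levels $J_{ll'}$ of samples from the cascade.*

We enforce (8) by the usual perturbation. Suppose we are given finitely many overlaps of vectors of constant norm at most one, and finitely many functions $\chi_i(\sigma)\in[0,1]$. Both may depend on the disorder.

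Let $V_1,V_2,\dots$ list first the functions $N^{4/5}\chi_i$, and then conditionally independent centered Gaussian processes. The covariances of these processes are $N^{4/5}$ times the monomials in the overlaps, taken in order of degree. Add
$$\sum_{m\le\log N}x_mV_m,\qquad x_m\in[0,3],$$
to the Hamiltonian. By Jensen's inequality, this changes $\mathbb E\log Z$ by $O(N^{4/5}\log N)$.

Call $x$ *regular* if every $x_m\in[1,2]$ and, in each coordinate, the centered second difference of $\mathbb E\log Z$ with step $N^{-1/4}$ is at most $2\sqrt N$.

**Lemma 5.4.** *Suppose that $\operatorname{Var}\log Z\le CN$ for all $x$. Along any sequence of regular points, each $\chi_i$ concentrates around its mean under $\mathbb E\langle\cdot\rangle$, and every limit of the overlap array satisfies (8). A uniform point of $[1,2]^{\lfloor\log N\rfloor}$ is regular with probability $1-O(N^{-1/5}\log N)$.*

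**Proof.** Let $\eta=N^{-1/4}$, and let $\bar v$ be the symmetric difference quotient of $\mathbb E\log Z$ in $x_m$ with step $\eta$. Each of the two variables $\log\langle e^{\pm\eta(V_m-\bar v)}\rangle$ has mean equal to half the second difference, and standard deviation $O(\sqrt N)$. By Jensen's inequality,
$$\eta\,\mathbb E\langle|V_m-\bar v|\rangle\le\mathbb E\log\big\langle e^{\eta(V_m-\bar v)}+e^{-\eta(V_m-\bar v)}\big\rangle\le C\sqrt N .$$
So $V_m$ fluctuates by $O(N^{3/4})=o(N^{4/5})$, which proves the claim on $\chi_i$.

If $V_m$ corresponds to the monomial $\varphi$, integration by parts shows that the covariance of $f$ and $V_m(\sigma^1)$ is $x_mN^{4/5}$ times the difference of the two sides of (8). Hence (8) holds in the limit for monomials, and so for all $\varphi$.

Finally, $\mathbb E\log Z$ is convex in $x_m$ with derivative $O(N^{4/5})$. Its second difference is therefore nonnegative with average $O(\eta^2N^{4/5})$. Markov's inequality and a union bound give the last claim. ∎

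**Lemma 5.5.** *Consider two sequences of random probability measures $\langle\cdot\rangle$, each with a kernel $R$ and positive weights $\Theta(\sigma,\tau)$, where $\tau$ ranges over a fixed finite set. Suppose that $\mathbb E\langle\Theta^2+\log^2\Theta\rangle$ is bounded, and that the arrays $(R(\sigma^l,\sigma^{l'}),\Theta(\sigma^l,\tau))$ have the same limit in law along both sequences.*

*Then $\mathbb E\log\langle\sum_\tau\Theta\rangle$ has the same limit along both. So does the mean of any bounded continuous function of $(R,\tau,\tau')$ under two samples from the measure tilted by $\Theta$.*

**Proof.** Replace each average by an empirical average over $n$ samples. The error tends to zero in probability as $n\to\infty$, uniformly along the sequences. By Jensen's inequality, the logarithms of the true and empirical normalizations are bounded in $L^2$. This controls the denominators and gives uniform integrability. For fixed $n$, both quantities are continuous functions of the array. ∎

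## 6 Proofs for the Comparison Bound

**Proof of Proposition 4.1.** Fix $p$ with $S=\sup_q\mathcal P(p,q)<\infty$, and fix $k$. Let $\tilde p_\ell$ be the $k$-step path with values $0,p_\ell(\zeta_1),\dots,p_\ell(\zeta_{k-1}),d_\ell$. Then $\|\tilde p-p\|_1\le C/k$, and $\tilde p\le p$ except on the last interval.

Let $h_\ell(\gamma)$ and $g_\ell(\gamma)$ be cascade fields for $\tilde p_\ell$ and for a $k$-step path $q_\ell$. For $t\in[0,1]$, consider
$$H_t=\sum_\ell\Big(-\frac12|u_\ell|^2+b_\ell\cdot g_\ell(\gamma)-\frac N2d_\ell q_\ell^k\Big),\qquad u_\ell=a_\ell-\sqrt t\,W_\ell b_\ell-\sqrt{1-t}\,h_\ell(\gamma).$$
Add the perturbation for the overlaps $P_\ell/B$ and $J/k$. It can be built from independent marks on the tree and at its root, so (C1) and (C2) apply.

Let $f(t,q,x)=N^{-1}\mathbb E\log Z$. By Lemma 5.1,
$$\partial_tf=-\frac12\sum_\ell\mathbb E\langle Q_\ell(P_\ell-\tilde p_\ell^J)\rangle,\qquad \mathbb E\langle Q_\ell^2\rangle\le C, \tag{9}$$
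where $C$ does not depend on $t,q,x$ or $k$. Fact (C1), together with the Gaussian Poincaré inequality for the matrices and the root marks, gives $\operatorname{Var}\log Z\le CN+C_k$.

Define
$$\Phi(t)=\max_{q,x}\Big\{f(t,q,x)+\frac12\int\tilde p\cdot q-\frac{B+1}k\sum_\ell q_\ell^k-\sum_m\big(x_m-\tfrac32\big)^2\Big\}.$$
At $t=0$, Lemma 5.2 bounds the expression in braces by $S+C/k+o(1)-k^{-1}\sum_\ell q^k_\ell$. Since $\partial_tf$ is bounded, the maximum is attained for every $t$, and $\Phi$ is Lipschitz. Taking $q=0$ at $t=1$, we obtain
$$\Phi(0)\le S+C/k+o(1),\qquad \Phi(1)\ge F_N-o(1). \tag{10}$$
Wherever $\Phi$ is differentiable, $\Phi'=\partial_tf$ at any maximizer. We use optimality in each of the two variables.

*Optimality in $x$.* The perturbation changes $f$ by $o(1)$, so every $x_m$ is $\frac32+o(1)$. Maximality bounds the second differences of $Nf$ by $2N\cdot N^{-1/2}$, so $x$ is regular.

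By Lemma 5.4 and Theorem 5.3, every limit of $(P_\ell,J)$ is monotonically coupled. The conditional ranges of $P_\ell$ given the $k+1$ equally likely values of $J$ then have total length at most $B$. Therefore
$$\mathbb E\langle(P_\ell-\bar P_\ell^J)^2\rangle\le B^2/k+o(1). \tag{11}$$
The argument applies to any sequence of $t,\mu,\beta,p$, so the error is uniform.

*Optimality in $q$.* The function $\bar Q$, with its first value replaced by zero, is a step path. We may therefore add any positive multiple of it to $q$. The derivative of $f$ in $q$ is given by (6), and $\bar Q$ is bounded, so
$$\frac12\int(\tilde p-\bar P)\cdot\bar Q\le C/k. \tag{12}$$

By (9), (11) and the Cauchy–Schwarz inequality, $\partial_tf$ differs from the left side of (12) by at most $C/\sqrt k+o(1)$. Integrating over $t$ and using (10) gives $F_N\le S+C/\sqrt k+o(1)$. Take the infimum over $p$, then let $N\to\infty$ and $k\to\infty$. ∎

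## 7 Proofs for the Cavity Bound

**Proof of Proposition 4.3.** Constants may depend on $M,\mu,\beta$. Divide the neurons into $K$ identical *blocks*, so that $\Sigma_M^K\subset\Sigma_{KM}$. Let $A_K$ be the expected log partition function restricted to $\Sigma_M^K$. Then $KMF_{KM}\ge A_K$.

Put $N=KM$ and $n=\lfloor K^{9/10}\rfloor$. By telescoping, it suffices to prove
$$\liminf_{K\to\infty}\frac{A_K-A_{K-n}}n\ge M\inf_p\sup_q\mathcal P_M(p,q). \tag{13}$$

**Step 1: one perturbation for all sizes.** Let the entries of $W_\ell(t)$ be independent Brownian motions. The system with $j$ blocks uses the upper-left corner of $W_\ell(t_j)$, where $t_j=1/(jM)$.

Call the first $K-2n$ blocks *old* and the others *new*. Let $b^\circ_\ell$ and $u^\circ_\ell$ be the vector $b_\ell$ and the residual computed from the old blocks alone, at time $t_K$. Let $P^\circ,Q^\circ$ be their overlaps. Define a perturbation from the vectors and functions
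$$\frac{b_\ell^\circ}{\sqrt{CN}},\qquad \frac{(u_\ell^\circ,\sqrt N)}{(|u_\ell^\circ|^2+N)^{1/2}},\qquad \chi_\ell=\frac N{|u_\ell^\circ|^2+N}.$$
Add this same perturbation to every system with $K-n\le j\le K$ blocks, and call the partition function $Z_j$. Its effect on the expected logarithm is $o(n)$.

For $K-n\le j<K$, define the *reference system* to be the perturbed system with $j$ blocks at time $t_{j+1}$. Write $\tilde Z$ and $\langle\cdot\rangle$ for its partition function and Gibbs average. We need two properties.

First, $\operatorname{Var}\log\tilde Z\le CN$. Given the matrices, the variance is $O(N^{4/5}\log N)$. By Gaussian interpolation, the conditional mean is $o(N)$-Lipschitz in the matrices as they enter the perturbation, because the monomials have degree at most $\log N$. The rest of the Hamiltonian has gradient at most $CN(1+\max_\ell\|W_\ell\|_{\rm op})$. The entries have variance $O(1/N)$, so the Poincaré inequality gives the claim.

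Second, its overlaps satisfy $(P,Q)-(P^\circ,Q^\circ)\to0$ in probability, including on the diagonal. Indeed, the new part of $b_\ell$ has norm $O(\sqrt n)$. On old rows, $|u_\ell-u_\ell^\circ|=O(\sqrt n)$ by operator norm bounds. The new rows are independent of the perturbation, so Lemma 5.1 shows that their residual also has norm $O(\sqrt n)$ in probability.

**Step 2: the increment.** Let $\Delta_\ell=W_\ell(t_j)-W_\ell(t_{j+1})$, restricted to $j$ blocks. Let $W^{\rm col}_\ell,W_\ell^{\rm row},W_\ell^{\rm cor}$ be the columns, rows and corner added by block $j+1$. All of these are independent of the reference system. We have
$$Z_j/\tilde Z=\langle\Theta^-\rangle,\qquad Z_{j+1}/\tilde Z=\Big\langle\sum_{\tau\in\Sigma_M}\Theta^+\Big\rangle,$$
where
$$\log\Theta^-=\sum_\ell\Big(u_\ell\cdot\Delta_\ell b_\ell-\tfrac12|\Delta_\ell b_\ell|^2\Big),$$
$$\log\Theta^+=\sum_\ell\Big(u_\ell\cdot W_\ell^{\rm col}b_\ell(\tau)-\tfrac12|W_\ell^{\rm col}b_\ell(\tau)|^2-\tfrac12\big|a_\ell(\tau)-W_\ell^{\rm row}b_\ell-W_\ell^{\rm cor}b_\ell(\tau)\big|^2\Big).$$
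The corner tends to zero. Both $|\Delta_\ell b_\ell|^2$ and $|W_\ell^{\rm col}b_\ell(\tau)|^2$ tend in probability to $M\alpha_\ell d_\ell$, so their limits cancel in the increment.

Given the reference system, the remaining terms are independent Gaussian processes. Up to factors $1+o(1)$:

- $u_\ell\cdot\Delta_\ell b_\ell$ has covariance $MP_\ell Q_\ell$;
- $W_\ell^{\rm row}b_\ell$ has independent coordinates with covariance $P_\ell$;
- $(W_\ell^{\rm col})^\top u_\ell$ has independent coordinates with covariance $Q_\ell$.

Since $|u_\ell|^2\le CN(1+\|W_\ell\|_{\rm op}^2)$, the weights $\Theta^\pm$ satisfy the moment bound of Lemma 5.5. In particular, $I(j,x)=\mathbb E\log(Z_{j+1}/Z_j)$ is uniformly bounded.

**Step 3: passage to the limit.** The average of $I(j,x)$ over $j$ and $x$ is $(A_K-A_{K-n})/n+o(1)$. By Lemma 5.4, we can choose $(j,x)$, with $x$ regular for the reference system, such that $I(j,x)$ is at most this average plus $o(1)$.

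Pass to a subsequence realizing the lower limit in (13) along which the overlap arrays converge. Concentration of $\chi_\ell$ makes the limiting diagonal of $Q_\ell$ a constant $e_\ell$. The limit of $(P,Q)$ is then an invertible affine image of the array used in the perturbation, and so satisfies (8).

Theorem 5.3 provides paths $(p,q)$. Choose step approximations $(p^{(k)},q^{(k)})$ with final values $(d,e)$. The field $Y$ of a step path $\varpi$ satisfies $\mathcal R[Y]=\frac12(\varpi^k-\int\varpi)$. Hence Lemma 5.5 and (C1) give
$$I(j,x)\to M\Big[\Psi_M(p,q)+\tfrac12\,d\cdot e\Big]-\frac M2\Big[d\cdot e-\int p\cdot q\Big]=M\,\mathcal P_M(p,q). \tag{14}$$

**Step 4: $q$ maximizes $\mathcal P_M(p,\cdot)$.** Consider two samples from the system with $j+1$ blocks. Each block has an overlap $b_\ell(\tau)\cdot b_\ell(\tau')/M$.

Without the perturbation, all blocks are exchangeable. By Hoeffding's inequality for sampling without replacement, the mean overlap of the new blocks differs from that of all blocks by more than $\varepsilon$ with probability at most $2e^{-c\varepsilon^2n}$.

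Let $V$ be the perturbation and $\langle\cdot\rangle_0$ the unperturbed average. By Jensen's inequality, the density of the perturbed two-sample measure is at most $e^{V+V'-2\langle V\rangle_0}$. Averaging over $V$, probabilities grow by a factor of at most $\exp(O(N^{4/5}\log N))=e^{o(n)}$. So the two mean overlaps still agree asymptotically in the perturbed system.

The new blocks remain exchangeable in that system. Thus, for the last block and every bounded continuous $\varphi$, the mean of
$$\big(b_\ell(\tau)\cdot b_\ell(\tau')/M-P_\ell^\circ\big)\,\varphi(P^\circ,Q^\circ)$$
tends to zero.

Let $w^{(k)}$ be the function $\bar P$ for the system defining $\Psi_M(p^{(k)},q^{(k)})$. These functions are bounded and nondecreasing, so a subsequence converges in $L^1$ to some $w$. Lemma 5.5 and (C2) turn the preceding limit into $\int(w_\ell-p_\ell)\varphi(p,q)=0$. That is,
$$\mathbb E\big[w(U)\mid p(U),q(U)\big]=p(U).$$
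It follows that $\int(p-w)\cdot q=0$. It also follows that $\int(p-w)\cdot\hat q\le0$ for every tuple of paths $\hat q$, because two nondecreasing functions of $U$ have nonnegative covariance under any conditional law.

By Lemma 4.2 and (6), step approximations of $\hat q$ satisfy
$$\mathcal P_M(p^{(k)},\hat q^{(k)})\le\mathcal P_M(p^{(k)},q^{(k)})+\frac12\int(p^{(k)}-w^{(k)})\cdot(\hat q^{(k)}-q^{(k)}).$$
In the limit, $\mathcal P_M(p,\hat q)\le\mathcal P_M(p,q)$. So the limit in (14) equals $M\sup_{\hat q}\mathcal P_M(p,\hat q)$, which proves (13). ∎

## 8 Proofs for Matching the Two Bounds

**Proposition 8.1.** *Along admissible $N$, $\ F_N\to\mathcal F_\beta(\mu)$.*

**Proof.** The bound of Proposition 4.3 extends to all admissible $N$. To see this, take $KM\le N<(K+1)M$ and fix the states of the $O(1)$ remaining neurons. Rescaling the matrices, and applying Jensen's inequality to the remaining rows and columns, costs $O(1)$ in the expected log partition function.

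Now choose near-minimizers $p^{[M]}$ of $\sup_q\mathcal P_M(\cdot,q)$. They are bounded and monotone, so a subsequence converges in $L^1$ to some $p$. By Lemma 5.2, $\mathcal P_M(p^{[M]},q)\to\mathcal P(p,q)$ for each $q$. Hence
$$\liminf F_N\ge\sup_q\mathcal P(p,q)\ge\mathcal F_\beta(\mu).$$
Proposition 4.1 gives the reverse bound. ∎

### 8.1 Proof of the Main Statement

**Proof of Theorem 2.1.** Let $x_\ell^*=\phi_\ell(z^*_{\ell-1})$. By Gaussian conditioning, layer by layer, we may write
$$W_\ell=\frac{z_\ell^*x_\ell^{*\top}}{|x_\ell^*|^2}+\tilde W_\ell\Big(I-\frac{x_\ell^*x_\ell^{*\top}}{|x_\ell^*|^2}\Big),$$
where the $\tilde W_\ell$ have the original law and are independent of the labels.

For arbitrary labels $\mathbf s$ and an arbitrary configuration $\mathbf z$, compute $m_\ell$ from their empirical laws and set
$$E(\mathbf s,\mathbf z)^2=\frac1{2N}\sum_\ell\Big|z_\ell-m_\ell z_\ell^*-\tilde W_\ell\big(\phi_\ell(z_{\ell-1})-m_\ell\phi_\ell(z^*_{\ell-1})\big)\Big|^2 .$$
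For the true labels, this equals $\frac1{2N}\sum_\ell|z_\ell-W_\ell\phi_\ell(z_{\ell-1})|^2$.

With probability tending to one, all operator norms are bounded. Then $E$ and the observables are Lipschitz functions of $(\mathbf s,\mathbf z)/\sqrt N$, on bounded sets where each $|x_\ell^*|^2/N$ is bounded below.

*Zero temperature.* Put $D_N(\mu)=\mathbb E\min_{\Sigma_N}E^2$, and let $\mathrm{Ent}(\mu)=\sum_\ell\alpha_\ell H(\mu_\ell)$, where $H$ is Shannon entropy. Then
$$-\beta D_N\le F_N\le-\beta D_N+\mathrm{Ent}(\mu).$$
By Proposition 8.1, the limit in (5) exists, $D_N\to\mathcal D$, and $\beta\mathcal D\le\mathrm{Ent}-\mathcal F_\beta$. Proposition 4.1 now gives $D_N\ge\mathcal D-\mathrm{Ent}/\beta-o(1)$ for each $\beta$. Therefore
$$D_N(\mu)\ge\mathcal D(\mu)-o(1), \tag{15}$$
uniformly over profiles with bounded entropy and bounded size at $\beta=1$.

For such profiles, $\min_{\Sigma_N}E$ is a $C$-Lipschitz function of the matrices. It lies within $\delta$ of $\sqrt{D_N}$ except with probability $2e^{-c\delta^2N}$, for large $N$.

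*Every attained value is near $\mathcal K^{C\delta}$.* Fix a small $\delta$. Take any trajectory with $|z_0|^2\le\rho n_0$, and round it and the labels toward zero to the lattice $\delta\mathbb Z$. The rounded configuration has $E\le C\delta$. Its profile $\mu$ has bounded second moments, and hence entropy at most $C(\delta)$.

Each $\mu_\ell$ has $O(N^{3/5})$ atoms, because $m$ distinct points of $\mathbb Z^3$ have total squared norm of order at least $m^{5/3}$. So there are only $e^{o(N)}$ possible profiles. Conditionally on the labels, (15) and a union bound show that, with probability tending to one, all of them satisfy
$$\min_{\Sigma_N}E\ge\sqrt{\mathcal D(\mu)}-2\delta.$$
Thus every rounded trajectory has its profile in $\mathcal M_{C\delta}$, and $\mathcal K_N$ lies within $C\delta$ of $\mathcal K^{C\delta}$.

*Every value in $\mathcal K^\varepsilon$ is nearly attained.* Fix a small $\varepsilon$ and $\mu\in\mathcal M_\varepsilon$, and suppose first that $N$ is admissible. Arrange labels $\bar{\mathbf s}$ with the marginals of $\mu$ so that $|\bar{\mathbf s}-\mathbf s|\le C\varepsilon\sqrt N$. This choice does not involve $\tilde W$.

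With probability tending to one, some $\mathbf z$ with profile $\mu$ satisfies $E(\bar{\mathbf s},\mathbf z)\le2\varepsilon$. This implies $|z_\ell|\le C(\sqrt N+|z_{\ell-1}|)$. So the second moments of $\mu$ are bounded uniformly over $\mathcal M_\varepsilon$, and $E(\mathbf s,\mathbf z)\le C\varepsilon$. By induction on $\ell$, the true trajectory of $z_0$ is within $C\varepsilon\sqrt N$ of $\mathbf z$. Its observables are therefore within $C\varepsilon$ of $\sum_\ell\alpha_\ell\mu_\ell(c_\ell)$.

For general $N$, use the largest admissible integer below $N$ and set the remaining $O(1)$ states and labels to zero. This changes $E$ by $o(1)$ in probability, because the chosen configuration is independent of the remaining rows.

*Conclusion.* For small $\varepsilon$, the sets $\mathcal K^\varepsilon$ are nonempty, compact and nested. They therefore converge to $\mathcal K$ in Hausdorff distance. The first inclusion, together with the second applied to a finite net of $\mathcal K$, proves the theorem. ∎

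## Appendix A: Concavity at Fixed Empirical Laws

We use the following form of the Brascamp–Lieb inequality for matrix weights.

**Theorem A.1** (Cordero-Erausquin [2019]). *Let $\mathsf g(\xi)$ be a smooth, integrable, positive definite matrix function on $\mathbb R^D$, with inner product $(\cdot,\cdot)_{\mathsf g}$. Suppose that, for some functions $\kappa_i>0$ and all vectors $F_1,\dots,F_D$,*
$$-\sum_{i,j}\big(\partial_j(\mathsf g^{-1}\partial_i\mathsf g)F_i,F_j\big)_{\mathsf g}\ge\sum_i\kappa_i|F_i|_{\mathsf g}^2 .$$
*Then every smooth $F\in L^2(\mathsf g)$ satisfies*
$$\min_{F_0\ \mathrm{constant}}\int|F-F_0|^2_{\mathsf g}\le\sum_i\int\kappa_i^{-1}|\partial_iF|^2_{\mathsf g}.$$

**Lemma A.2.** *Let $\xi$ have density $\prod_ie^{-V_i(\xi_i)}$, with $V_i$ smooth and $V_i''>0$. On a finite set $I$, take Gibbs weights proportional to $e^{v(\iota)\cdot\xi}$, and write $\operatorname{Var}$ for the Gibbs variance. Then every linear map $\xi\mapsto F\in\mathbb R^I$ satisfies*
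$$\min_{F_0\in\mathbb R^I}\mathbb E\operatorname{Var}(F-F_0)\le\sum_i\mathbb E\big[\operatorname{Var}(\partial_iF)/V_i''\big].$$

**Proof.** Let $\mathsf m(\xi)$ be the Gibbs covariance form. It is positive definite on $\mathbb R^I$ modulo constants. Apply Theorem A.1 to $\mathsf g=e^{-\sum_iV_i}\,\mathsf m$. The scalar factor contributes $\kappa_i=V_i''$, so it remains to show that $\mathsf m$ contributes a nonnegative term.

Write $\tilde F=F-\langle F\rangle$. For fixed $F$ and $F^\sharp$,
$$\partial_i\operatorname{Cov}(F,F^\sharp)=\operatorname{Cov}(\tilde v_i\tilde F,F^\sharp),$$
so $(\mathsf m^{-1}\partial_i\mathsf m)F=\tilde v_i\tilde F$. Differentiating again gives
$$-\partial_j(\mathsf m^{-1}\partial_i\mathsf m)F=\operatorname{Cov}(v_i,v_j)\tilde F+\operatorname{Cov}(v_j,F)\tilde v_i.$$
The contribution of $\mathsf m$ is therefore
$$\sum_{i,j}\big[\operatorname{Cov}(v_i,v_j)\operatorname{Cov}(F_i,F_j)+\operatorname{Cov}(v_j,F_i)\operatorname{Cov}(v_i,F_j)\big]=\frac12\Big\langle\Big(\sum_i(\tilde v_i\tilde F_i'+\tilde v_i'\tilde F_i)\Big)^2\Big\rangle\ge0 .\qquad∎$$

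**Proof of Lemma 4.2.** By additivity and continuity, it suffices to treat one class and step paths. The configurations of the class form a single orbit $T$ under permutations of its neurons. We drop the terms that are constant or affine in $q$.

**Step 1: removing the square.** The terminal function in (3) is $Y(h,g)-\frac12|h|^2$, where
$$Y(h,g)=\log\sum_{\tau\in T}e^{a(\tau)\cdot h+b(\tau)\cdot g}.$$
Let $\delta_j=p^j-p^{j-1}$, $c_k=1$, and $c_{j-1}=c_j/(1+\zeta_jc_j\delta_j)$. Completing the square at each level gives
$$X_j(h,g)=Y_j(c_jh,g)-\tfrac12c_j|h|^2+\text{const}.$$
Here $Y_j$ is the recursion for $Y$ with the variances $\delta_j$ replaced by $c_jc_{j-1}\delta_j$. Neither these variances nor the constants depend on $q$. So it suffices to prove that $\mathcal R[Y]$ is concave in $q$.

**Step 2: a symmetric finite tree.** Give each non-root vertex of the $n$-ary tree of depth $k$ its Gaussian marks and an independent standard Gumbel variable $\eta$. Put
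$$S_n=\sum_{\gamma\in[n]^k}e^{Y(\gamma)}\prod_{j=1}^k\big(e^{\eta_{\gamma|j}}/n\big)^{1/\zeta_j}.$$
We claim that $\mathbb E\log S_n\to\mathcal R[Y]+C_k$, with $C_k$ independent of $Y$.

Let $\zeta<1$. Let $U_n\to U$ in law be positive and independent of $\eta$, with $U_n^\zeta$ uniformly integrable. Then
$$n\,\mathbb P\big((e^\eta/n)^{1/\zeta}U_n>x\big)=n\,\mathbb E\big[1-e^{-(U_n/x)^\zeta/n}\big].$$
This is at most $x^{-\zeta}\mathbb EU_n^\zeta$ and converges to $x^{-\zeta}\mathbb EU^\zeta$. By Laplace transforms, a sum of $n$ independent copies converges to $(\mathbb EU^\zeta)^{1/\zeta}$ times a fixed $\zeta$-stable variable. For $\zeta'<\zeta$, its moment of order $\zeta'$ is at most $C(\mathbb EU_n^\zeta)^{\zeta'/\zeta}$.

Since the $\zeta_j$ increase strictly, we can apply this from the leaves to the root. We find that $S_n$ converges in law to $e^{\mathcal R[Y]}$ times a fixed stable variable.

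The moment bound controls the upper tail of $\log S_n$. For the lower tail, keep only the branch that follows the largest $\eta$ at each level. Its logarithm has the law of $Y+\sum_j\eta_j/\zeta_j$, independently of $n$. This proves the claim.

**Step 3: the second derivative.** The variable $S_n$ is a partition function on $I=[n]^k\times T$, and its exponent is affine in independent Gaussian and Gumbel variables, with a constant term that does not depend on the index. Both laws satisfy $V''>0$.

Assume that all increments of $q$ are positive, and let $X^j$ be the level-$j$ part of $b(\tau)\cdot g(\gamma)$. Moving $q$ along a line multiplies $X^j$ by $\sqrt{1+\theta_jt}$, for some real numbers $\theta_j$. With $F=\sum_j\theta_jX^j$,
$$4\,\frac{d^2}{dt^2}\Big|_{t=0}\mathbb E\log S_n=\mathbb E\operatorname{Var}(F)-\sum_j\theta_j^2\,\mathbb E\langle X^j\rangle=\mathbb E\operatorname{Var}(F)-\sum_i\mathbb E\operatorname{Var}(\partial_iF). \tag{16}$$
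The second equality is Gaussian integration by parts. Only Gaussian coordinates, for which $V_i''=1$, contribute to the last sum.

Tree automorphisms and permutations of the neurons act transitively on $I$. They preserve the joint law of $F$ and the Gibbs weights. The convex function $F_0\mapsto\mathbb E\operatorname{Var}(F-F_0)$ is therefore invariant, and averaging over the group shows that $F_0=0$ minimizes it. By Lemma A.2, (16) is nonpositive.

Concavity extends to zero increments by continuity, and passes to the limit $n\to\infty$. ∎
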